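\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Vs}{V_1^\star}
\newcommand{\Qs}{Q^\star}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\ind}{\mathbf{1}}

\title{First-Order Regret in Linear MDPs and under Low Bellman Rank:\\
A Budgeted Elimination Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
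\maketitle

\begin{abstract}
Wagenmaker et al.\ proved the first-order regret bound
$\Ot(\sqrt{d^3H^3\Vs K}+d^{3.5}H^3)$ for linear MDPs, where $\Vs$ is the optimal
value and $K$ the number of episodes. Later work made the leading term optimal, at
the price of an additive term $d^5H^4$. We obtain regret
$\Ot(\sqrt{d^2H^2\Vs K}+d^2H^{2.5}\min\{d,H\}^{1/2})$, which improves both terms of
the original bound. The result needs neither linearity nor Bellman completeness. It
extends to every realizable value class of $Q$-type Bellman rank $d$, and the size of
the class enters only the additive term. For such classes we prove a matching lower
bound, which determines the minimax first-order regret for every $K$ up to
logarithmic factors. In particular, a burn-in cost is unavoidable under low Bellman
rank, unlike in tabular MDPs. Our algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}

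How much should a learner pay to explore an environment in which little reward is
available? If the best policy collects expected reward $\Vs$, no episode can cost more
than $\Vs$. One therefore hopes that the regret $\cR_K$ over $K$ episodes grows like
$\sqrt{\Vs K}$. Such guarantees are called \emph{first-order}. For linear MDPs of
dimension $d$ and horizon $H$, with rewards in $[0,1]$ at each step, the
\textsc{Force} algorithm of Wagenmaker et al.~\cite{force} guarantees
\[
\cR_K\le\Ot\big(\sqrt{d^3H^3\Vs K}+d^{3.5}H^3\big).
\]
The best later bound that we know of is $\Ot(\sqrt{d^2H^2\Vs K}+d^5H^4)$, due to Zhao
et al.~\cite{zhao}.

The leading term of the latter bound is optimal, but it dominates only once
$\Vs K\ge d^8H^6$. First-order bounds are meant for problems where $\Vs$ is small, and
these are the problems where such a threshold is hardest to reach. The additive term is
thus a central part of the guarantee.

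\paragraph{First-Order Regret Beyond Linear MDPs.}
Both results rest on regression, which requires the function class to be closed under
Bellman backups. Wagenmaker et al.\ asked whether first-order regret is possible under
more general conditions, such as low Bellman rank. There, only the \emph{average}
Bellman error along a policy has low-dimensional structure. The learner has no features
to regress on, and the assumption says nothing about variances.

\paragraph{Contributions and Techniques.}
We address both issues with one algorithm. Let $\Gamma$ be the metric entropy of the
value class at a single step.

\begin{thm}[Informal]
If the value class contains $\Qs$ and has $Q$-type Bellman rank $d$, then with high
probability
\[
\cR_K\le\Ot\big(\sqrt{d^2H^2\Vs K}+d(d+\Gamma)H^{5/2}\min\{d,H\}^{1/2}\big).
\]
Linear MDPs are the special case $\Gamma=\Ot(d)$, where the additive term is at most
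$\Ot(d^2H^3)$. Over problems with total reward at most $H$, Bellman rank $d$ and
$\Gamma\gtrsim d$, both terms are optimal up to logarithmic factors.
\end{thm}

The algorithm plays an optimistic function until the reward it promised and failed to
deliver exhausts a \emph{random budget}. Randomizing the budget removes the need to
locate the steps at which the function is wrong. The main technical tool replaces
Bellman completeness.

\begin{prop}[Informal]
There are tests, passed by $\Qs$ with high probability, with the following property. If
two functions pass, then the total squared difference of their observed Bellman
residuals is at most a constant times the suboptimality they assign to the played
actions, plus $\Ot(H\Gamma)$.
\end{prop}

All plausible functions therefore see nearly the same noise as $\Qs$. A union bound over
the class is needed only for the small difference, which is why $\Gamma$ is absent from
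the leading term.

\section{Related Work}

\paragraph{Tabular RL.}
Problem-dependent bounds of first-order type go back to \cite{euler}. Zhang et
al.~\cite{settle} obtained the optimal tabular rate with no burn-in. Our lower bound
shows that this has no analogue under low Bellman rank.

\paragraph{RL with Linear Function Approximation.}
For linear MDPs \cite{lsvi}, global optimism gives regret $\Ot(d\sqrt{H^4K})$
\cite{eleanor}. The lower bound $\Omega(d\sqrt{H^3K})$ of \cite{zhou} was matched for
large $K$ in \cite{voql,he}. Variance-dependent bounds were given in \cite{li,huang}, and
\cite{huang} reached the first-order leading term $\sqrt{d^2H^2\Vs K}$. Zhao et
al.~\cite{zhao} removed a term of order $K^{1/4}$ from these results. For linear MDPs our
leading term is therefore known, and our contribution is the additive term.

\paragraph{RL with General Function Approximation.}
Bellman rank and optimistic elimination are due to \cite{olive}. The $Q$-type rank used
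here appears in \cite{golf,bilinear}. Without completeness, $\sqrt K$ regret is known for
the original $V$-type rank, with a polynomial dependence on the number of actions
\cite{ave}, and for linear $\Qs/V^\star$ models \cite{hybrid}. On-policy bilinear classes
admit regret $K^{2/3}$ \cite{digdec}. These bounds are not first-order. The small-cost
bounds of \cite{wang,localise} assume forms of completeness.

\paragraph{Techniques We Build On.}
We use the law of total variance, and the splitting of noise into that of $V^\star$ and a
remainder, as in \cite{azar,he}. Weighting Bellman residuals by test functions appears in
\cite{xie}. Limiting the time spent on a bad optimistic policy is an idea of \cite{ave},
and randomized multi-scale schedules are used in \cite{master}.

\section{Preliminaries}

\paragraph{Notation.}
The symbols $\lesssim$ and $\asymp$ hide universal constants. The symbols $\Ot$ and
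$\widetilde\Theta$ also hide polylogarithmic factors. Throughout,
\[
G:=\sqrt{H\min\{d,H\}}\in[\sqrt H,H].
\]

\subsection{Markov Decision Processes}
Each episode starts at a fixed state $s_1$ and lasts $H$ steps. Transitions and rewards
may depend on the step, and both may be random and unknown. \emph{Unless stated
otherwise, rewards are nonnegative and $\ret:=\sum_hr_h\le1$ on every trajectory.} The
scaling of the introduction reduces to this one on dividing rewards by $H$. We write
$V_1^\pi$ for the value of $\pi$ at $s_1$, and $\Qs_h,V_h^\star$ for the optimal value
functions. If $\pi_k$ is played in episode $k$, then
$\cR_K=\sum_{k\le K}(\Vs-V_1^{\pi_k})$.

Let $\mathsf v_h(\pi)=\E_\pi[(\Qs_h(s_h,a_h)-r_h-V^\star_{h+1}(s_{h+1}))^2]$ and
\[
\sigma^2:=\sup_\pi\Big\{\sum_h\mathsf v_h(\pi)-2(\Vs-V_1^\pi)\Big\}.
\]
Lemma~\ref{lem:var} shows that $0\le\sigma^2\le\Vs(1-\Vs)$. In a deterministic MDP,
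$\sigma^2=0$.

\subsection{Reinforcement Learning with Function Approximation}
The learner is given a class $\cF$ of tuples $f=(f_1,\dots,f_H)$ of $[0,1]$-valued
state-action functions, compact in the supremum norm. Put $V_h^f(s)=\max_af_h(s,a)$ and
$V^f_{H+1}=0$, and abbreviate $V_1^f=V_1^f(s_1)$. Maxima over actions are assumed to be
attained, and $\pi_f$ is the greedy policy under a fixed tie-breaking rule. The Bellman
residual of $f$ and its average are
\[
\ell_h(f)=f_h(s_h,a_h)-r_h-V^f_{h+1}(s_{h+1}),\qquad \cE_h(f,g)=\E_{\pi_g}[\ell_h(f)].
\]

\begin{defn}
An MDP and a class $\cF$ form a \emph{$(d,\Gamma)$-problem} if (i) $\Qs\in\cF$; (ii) each
matrix $(\cE_h(f,g))_{f,g\in\cF}$ has rank at most $d$; and (iii) each
$\cF_h=\{f_h:f\in\cF\}$ has a cover of radius $1/(HK)$ in the supremum norm by at most
$e^\Gamma$ of its elements.
\end{defn}

The learner knows $d$ and $\Gamma$, but no factorization of these matrices. A
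\emph{linear MDP} is one with $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$,
for a known bounded map $\phi$ into $\mathbb R^d$ and unknown finite signed measures
$\mu_h$. As in \cite{force}, its rewards are known and need not be linear.

\subsection{An Exponential Inequality}
Let $\chi(z)=z-z^2$. We use the following standard fact (cf.\ \cite{prod}).

\begin{lem}\label{lem:exp}
Let $Z_1,\dots,Z_n$ be adapted, with $|Z_i|\le1/2$. With probability at least
$1-e^{-x}$, we have $\sum_i\chi(Z_i)\le\sum_i\E_{i-1}[Z_i]+x$.
\end{lem}
\begin{proof}
Since $e^{\chi(z)}\le1+z$ for $z\ge-1/2$, the process
$\exp\sum_i(\chi(Z_i)-\E_{i-1}Z_i)$ is a supermartingale. Apply Markov's inequality.
\end{proof}

\section{First-Order Regret under Low Bellman Rank}

\paragraph{Summary of Key Parameters.}
For a failure probability $\delta\in(0,1)$, set
\[
L=\lceil10\log_2(4dHK/\delta)\rceil,\quad T=8dHL^2,\quad\lambda=2^{-8},\quad
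\cW=\{\pm2^{-j}:2\le j\le L\}.
\]
Along a trajectory, $f$ forecasts the return before and after action $a_h$ as
\[
U_h^f=\sum_{j<h}r_j+V_h^f(s_h),\qquad X_h^f=\sum_{j<h}r_j+f_h(s_h,a_h).
\]
Thus $\ell_h(f)=X_h^f-U^f_{h+1}$. An extra subscript $k$ refers to episode $k$. Let
$\Psi(x,y)=(x-y)^2/(8-y^2)$. We say that $f$ \emph{passes} on an interval $I$ of episodes
if
\begin{align}
\sum_{k\in I}\sum_{h\in J}\chi\big(w\,\ell_{k,h}(f)\big)&\le L,\label{T1}\\
\sum_{k\in I}\sum_{h=1}^H\chi\big(\lambda\,\psi_{k,h}\,\ell_{k,h}(f)\big)&\le H\Gamma+L.
\label{T2}
\end{align}
Here \eqref{T1} must hold for every $w\in\cW$ and every $J$ that is a singleton or all of
$[H]$. Condition \eqref{T2} must hold for every $f'\in\cF$, both with
$\psi_{k,h}=\partial_1\Psi(X^f_{k,h},X^{f'}_{k,h})$ and with
$\psi_{k,h}=\partial_2\Psi(X^{f'}_{k,h},X^f_{k,h})$.

\begin{algorithm}[h]
\caption{\textbf{F}irst-\textbf{O}rder \textbf{R}egret via \textbf{B}udgeted
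\textbf{E}limination (\textsc{Forbe})}
\begin{algorithmic}[1]
\For{rounds $t=1,2,\dots$, until $K$ episodes have been played}
\State Let $g_t$ maximize $V_1^f$ among the $f\in\cF$ that pass on every past interval
(arbitrary if none do).
\State Draw $M_t\in\{1,2,4,\dots,2^{\lfloor\log_2H\rfloor}\}$ independently, with
$\Pr[M_t\ge2^j]=2^{-j}$.
\State Set $b_t=2^{\lceil t/T\rceil}$.
\State Play $\pi_{g_t}$ until the sum of $z_k:=V_1^{g_t}-\ret_k$ over this round is at
least $b_tM_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Description.}
Test \eqref{T1} checks that the residuals of $f$ have mean zero. Test \eqref{T2} checks
that they are uncorrelated with the disagreement between $f$ and any rival. The $T$
rounds that share a value of $b_t$ form an \emph{epoch}. Doubling $b_t$ between epochs
makes knowledge of $\Vs$ or $\sigma^2$ unnecessary.

\subsection{Formal Regret Guarantee}

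\begin{thm}[Main Regret Bound]\label{thm:main}
On every $(d,\Gamma)$-problem, with probability at least $1-\delta$, \textsc{Forbe}
satisfies
\[
\cR_K\lesssim L^5\,d\sqrt{H\sigma^2K}+L^8\,d(d+\Gamma)HG,
\qquad\text{where }\sigma^2\le\Vs(1-\Vs).
\]
\end{thm}

Section~\ref{sec:sketch} outlines the argument, and Appendix~\ref{app:regret} proves it.

\begin{cor}[Linear MDPs]\label{cor:lin}
In a linear MDP with rewards in $[0,1]$ at each step, with probability at least
$1-\delta$,
\[
\cR_K\le\Ot\Big(d\sqrt{H\,\Vs(H-\Vs)\,K}+d^2H^{5/2}\min\{d,H\}^{1/2}\Big).
\]
\end{cor}
\begin{proof}
Divide rewards by $H$. Let $\cF_h$ consist of the functions
$r_h/H+\langle\phi,w_h\rangle$ with values in $[0,1]$, and let $\cF=\prod_h\cF_h$. This
class contains the rescaled $\Qs$, and
\[
\cE_h(f,g)=\Big\langle\E_{\pi_g}\phi(s_h,a_h),\;
w_h-\int V^f_{h+1}\,\mathrm d\mu_h\Big\rangle.
\]
Each $\cF_h$ is a closed set of diameter at most one in an affine space of dimension at
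most $d$. So $\Gamma=d\log(1+2HK)$ suffices. Apply Theorem~\ref{thm:main} and multiply
by $H$.
\end{proof}

\paragraph{Comparison to \cite{force} and \cite{zhao}.}
Corollary~\ref{cor:lin} holds in the setting of the main theorem of \cite{force}. It
improves the leading term by a factor $\sqrt{dH}$ and the additive term by at least
$d^{3/2}$. Relative to \cite{zhao}, the additive term improves by at least $d^3H$. The
term $\sqrt{d^2H^2\Vs K}$ now dominates once $\Vs K\ge d^2H^3\min\{d,H\}$. On the other
hand, the algorithm of \cite{zhao} runs in polynomial time and allows adversarial
initial states. Like the main algorithm of \cite{force}, ours is computationally
inefficient and is analyzed for a fixed initial state.

\paragraph{Extension to Linear $\Qs/V^\star$ Models.}
Suppose only that $\Qs_h$ and $V_h^\star$ are linear in known bounded $d$-dimensional
features \cite{bilinear}. Let $\cF$ contain those $f$ for which $f_h$ and $V_h^f$ are both
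linear. Then $\cE_h(f,g)=\E_{\pi_g}[(f_h-\Qs_h)-(V^f_{h+1}-V^\star_{h+1})]$ has rank at
most $2d$, so the bound of Corollary~\ref{cor:lin} still holds.

\subsection{A Matching Lower Bound}

\begin{thm}[Necessity of the Additive Term]\label{thm:lower}
There is a universal constant $C$ such that the following holds. Let $d\ge C$,
$\Gamma\ge C\log(dH)$, $H\ge C\log^2(d\Gamma H)$, $v\in(0,1]$ and $K\ge1$. For every
algorithm there is a $(d,\Gamma)$-problem with $\Vs=v$ on which
\[
\E[\cR_K]\gtrsim\min\Big\{vK,\ \frac{d\Gamma HG}{\log^2(d\Gamma H)}\Big\}.
\]
\end{thm}

\begin{cor}[Minimax First-Order Regret]\label{cor:minimax}
Suppose also that $\Gamma\ge d\log(1+2HK)$. The minimax expected regret over
$(d,\Gamma)$-problems with $\Vs\le v$ is
\[
\widetilde\Theta\Big(\min\Big\{vK,\
d\sqrt{HvK}+d\,\Gamma H^{3/2}\min\{d,H\}^{1/2}\Big\}\Big).
\]
\end{cor}

Both results are proved in Appendix~\ref{app:lower}. The instances in
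Theorem~\ref{thm:lower} are not $d$-dimensional linear MDPs. We do not claim that the
additive term of Corollary~\ref{cor:lin} is optimal within that subclass.

\section{Comparing Bellman Residuals without Completeness}

Let $\Gap_I(f)=\sum_{k\in I}\sum_h(U^f_{k,h}-X^f_{k,h})$. This is the total suboptimality
that $f$ assigns to the played actions, and each term is nonnegative. Telescoping gives
\begin{equation}\label{eq:tele}
\Gap_I(f)+\sum_{k\in I}\sum_h\ell_{k,h}(f)=\sum_{k\in I}(V_1^f-\ret_k).
\end{equation}
The next statement is deterministic.

\begin{prop}\label{prop:close}
If $f$ and $f'$ both pass on $I$, then
\[
\sum_{k\in I}\sum_h\big(\ell_{k,h}(f)-\ell_{k,h}(f')\big)^2
\le64\big(\Gap_I(f)+\Gap_I(f')\big)+2^{15}(H\Gamma+L).
\]
\end{prop}

\begin{proof}
All pairs of forecasts lie in the convex set $\{(x,y)\in[0,2]^2:|x-y|\le1\}$. On this set
write $u=x-y$ and $c=8-y^2\in[4,8]$. Then $|\partial_1\Psi|\le|u|/2$ and
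$|\partial_2\Psi|\le|u|$. For a second point $(x',y')$, expanding both sides shows that
\begin{align*}
B&:=\Psi(x',y')-\Psi(x,y)-\partial_1\Psi(x,y)(x'-x)-\partial_2\Psi(x,y)(y'-y)\\
&\phantom{:}=c'\Big(\frac{u'}{c'}-\frac uc\Big)^2+\frac{u^2}{c^2}(y'-y)^2.
\end{align*}
We have $u'-u=c'(u'/c'-u/c)+(u/c)(c'-c)$ and $|c'-c|\le4|y'-y|$. Hence
\begin{equation}\label{eq:breg}
(u'-u)^2\le32B,\qquad u^2(y'-y)^2\le64B.
\end{equation}

At each $(k,h)$, take $(x,y)=(X_h^f,X_h^{f'})$ and $(x',y')=(U^f_{h+1},U^{f'}_{h+1})$.
Then $x-x'=\ell_h(f)$ and $y-y'=\ell_h(f')$. Let $\mathsf B$ be the sum of the resulting
values of $B$. The function $\Psi$ is nonnegative, is $1$-Lipschitz in each argument, and
vanishes at $(U^f_{H+1},U^{f'}_{H+1})$. So the terms $\Psi(x',y')-\Psi(x,y)$ sum to at
most $\Gap_I(f)+\Gap_I(f')$, and
\[
\mathsf B\le\Gap_I(f)+\Gap_I(f')
+\sum\partial_1\Psi\cdot\ell(f)+\sum\partial_2\Psi\cdot\ell(f').
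\]
By \eqref{T2} for $f$ and for $f'$, the last two sums total at most
\[
\lambda\sum\big[(\partial_1\Psi\cdot\ell(f))^2+(\partial_2\Psi\cdot\ell(f'))^2\big]
+2(H\Gamma+L)/\lambda.
\]
By \eqref{eq:breg}, the first square is at most
$\frac12u^2((u'-u)^2+(y'-y)^2)\le48B$, and the second is at most $64B$. Since
$112\lambda\le1/2$, we get $\mathsf B\le2(\Gap_I(f)+\Gap_I(f'))+2^{10}(H\Gamma+L)$. The
first inequality in \eqref{eq:breg} completes the proof.
\end{proof}

The denominator of $\Psi$ supplies the second inequality in \eqref{eq:breg}, which lets
the test absorb its own noise. The simpler potential $(x-y)^2$ lacks this property.

\section{Regret Bound Proof Sketch}\label{sec:sketch}

This section is informal and ignores logarithms. Let $\epsilon$ be the target regret per
episode, and consider an epoch with $b_t\approx\rho$.

\subsection{From Random Budgets to Progress}
Suppose $g_t$ overestimates the value of its own policy by at least $\epsilon$. Then some
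$m$ steps carry roughly equal shares of this error. A budget of $m\rho$ accumulates error
$\rho$ at each of them, and we count this as $m$ units of progress. The learner does not
know $m$, but it draws a budget this large with probability $1/m$. In expectation, a round
therefore costs $\rho$ and yields one unit of progress.

\subsection{Proving the Regret Bound}
Each step should absorb only $d$ units of progress, provided that accumulated errors of
size $\rho$ are visible to later functions $f$. The noise of $\Qs$ cannot hide them once
$\rho\gtrsim d(1+\sigma^2/\epsilon)$.

The remaining noise is $\ell(f)-\ell(\Qs)$. It hides the error at a step only if its sum
of squares there exceeds $\rho^2/(d+\Gamma)$. By Proposition~\ref{prop:close}, its sum of
squares over all steps is about $m\rho$. With $\rho\gtrsim(d+\Gamma)G$, each earlier round
thus hides at most $m/G$ steps. If $m<G$, nothing is hidden. Otherwise, the $dH/m$ earlier
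rounds together hide at most $dH/G\lesssim m$ steps.

Progress is therefore capped at $dH$, and the epoch never ends. The regret is about
$\epsilon K+dH\rho$, and optimizing $\epsilon$ gives Theorem~\ref{thm:main}.

\section{Conclusion}
We have improved both terms of the first-order bound of \cite{force}, extended it to low
$Q$-type Bellman rank, and shown that the extension is tight. Three questions remain. For
linear MDPs, we do not know whether the additive term can be lowered to $d^2H^2$, which
would remove the burn-in altogether. We also do not know whether
Corollary~\ref{cor:lin} can be attained in polynomial time. Finally, our analysis does not
cover $V$-type Bellman rank, where testing a function requires exploratory actions.

\appendix

\section{Technical Results}

\begin{lem}\label{lem:var}
We have $0\le\sigma^2\le\Vs(1-\Vs)$. For every policy $\pi$,
$\mathrm{Var}_\pi(\ret)\le\sigma^2+4(\Vs-V_1^\pi)$.
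\end{lem}
\begin{proof}
Let $U_h,X_h$ be the forecasts of $\Qs$. They are conditional expected returns, so
$0\le X_h\le U_h\le1$. Given the history up to $a_h$, the mean of $U_{h+1}$ is $X_h$.
Hence
\[
\sum_h\mathsf v_h(\pi)=\E_\pi[\ret^2]-(\Vs)^2+\sum_h\E_\pi[U_h^2-X_h^2].
\]
By \eqref{eq:tele}, $\sum_h\E_\pi[U_h-X_h]=\Vs-V_1^\pi$. So the last sum in the display
lies in $[0,2(\Vs-V_1^\pi)]$. The upper endpoint and $\E_\pi[\ret^2]\le\Vs$ give
$\sigma^2\le\Vs(1-\Vs)$. An optimal $\pi$ shows $\sigma^2\ge0$. The lower endpoint gives
\[
\mathrm{Var}_\pi(\ret)\le\sum_h\mathsf v_h(\pi)+(\Vs)^2-(V_1^\pi)^2
\le\sigma^2+4(\Vs-V_1^\pi).\qedhere
\]
\end{proof}

The next lemma is a form of the elliptic potential argument \cite{oful}.

\begin{lem}\label{lem:det}
Let $\mathsf A$ be a $p\times p$ matrix of rank at most $d$, with $p\le K$ and entries in
$[-2K,2K]$. If $\mathsf A_{tt}\ge1$ and $\sum_{j<t}\mathsf A_{jt}^2\le1$ for all $t$, then
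$p\le dL$.
\end{lem}
\begin{proof}
Among the rows, choose a basis of the row space with maximal volume. By Cramer's rule,
every row has coefficients in $[-1,1]$ in this basis. Thus
$\mathsf A_{jt}=\langle x_j,y_t\rangle$ with $x_j\in[-1,1]^d$ and $y_t\in[-2K,2K]^d$. Let
$\Lambda_t=(4dK^2)^{-1}I+\sum_{j<t}x_jx_j^\top$. Then $\|y_t\|^2_{\Lambda_t}\le2$, so
Cauchy--Schwarz gives $\|x_t\|^2_{\Lambda_t^{-1}}\ge1/2$. Therefore
$(3/2)^p\le\det\Lambda_{p+1}/\det\Lambda_1\le(1+4dK^3)^d$, which implies $p\le dL$.
\end{proof}

\section{Regret Analysis}\label{app:regret}

\subsection{Preliminaries and Notation}
Set
\[
\epsilon=\max\Big\{dL\sqrt{H\sigma^2/K},\ 1/K\Big\},\qquad
\kappa=1+\sigma^2/\epsilon\le1+K,\qquad\beta=\Gamma+dL^2.
\]
Write $\ell^\star_{k,h}=\ell_{k,h}(\Qs)\in[-1,1]$ and
$D_{k,h}(f)=\ell_{k,h}(f)-\ell^\star_{k,h}\in[-2,2]$. Let $g^k$ be the function used in
episode $k$. Define
\[
\Delta(g):=V_1^g-V_1^{\pi_g}=\sum_h\cE_h(g,g),
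\]
where the equality follows from \eqref{eq:tele}. Call $g$ \emph{poor} if $V_1^g\ge\Vs$ and
$\Delta(g)\ge\epsilon$. A poor $g$ satisfies
\begin{equation}\label{eq:totvar}
\sum_h\mathsf v_h(\pi_g)\le\sigma^2+2\Delta(g)\le2\kappa\Delta(g).
\end{equation}

\begin{lem}\label{lem:layers}
For every poor $g$ there are a power of two $m\le H$, a set $S$ of $m$ steps, and
$\alpha\in(0,1]$ such that $\Delta(g)\le8Lm\alpha$, and such that
$\cE_h(g,g)\ge\alpha$ and $\mathsf v_h(\pi_g)\le16\kappa\alpha$ for all $h\in S$.
\end{lem}
\begin{proof}
Write $\Delta=\Delta(g)$. Discard each step with $\cE_h(g,g)<\Delta/(4H)$ or
$\cE_h(g,g)<\mathsf v_h(\pi_g)/(8\kappa)$. By \eqref{eq:totvar}, the remaining errors sum
to at least $\Delta/2$. They lie in $[1/(4HK),1]$, which is covered by at most $L$ dyadic
bins $(\alpha,2\alpha]$. Some bin has sum at least $\Delta/(2L)$, and so contains at least
$\Delta/(4L\alpha)$ steps. Let $S$ be a subset of this bin whose size is the largest
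possible power of two.
\end{proof}

Fix such a choice for each poor $g$, and write $(m_t,S_t,\alpha_t)$ for that of $g_t$. If
$g_t$ is not poor, or round $t$ is never started, set $m_t=1$. We regard $M_t$ as drawn for
every $t$. It is independent of everything before it, including $m_t$.

Let $A$ be a sufficiently large universal constant, and put
\[
\rho_0=A\big(dL^2\kappa+\beta GL^2\big)+\frac{\epsilon K}{dH}.
\]
Let $b_\star$ be the least power of two with $b_\star\ge64L\rho_0$, and let
$\rho=b_\star/(64L)\in[\rho_0,2\rho_0]$. The \emph{critical epoch} is the deterministic set
$\mathcal T$ of the $T$ indices with $b_t=b_\star$.

\subsection{Concentration and Optimism}

\begin{lem}\label{lem:good}
With probability at least $1-\delta$, the following hold for all intervals
$I\subseteq[K]$ and all $h$.
\begin{enumerate}
\item[(a)] $\Qs$ passes on $I$.
\item[(b)] For all $f\in\cF$, $p\ge1$, disjoint intervals $I_1,\dots,I_p$ and weights
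$w_1,\dots,w_p\in\cW$,
\[
\sum_{j\le p}\sum_{k\in I_j}\Big(w_j\big(\cE_h(f,g^k)-D_{k,h}(f)\big)
-w_j^2D_{k,h}(f)^2\Big)\le2\Gamma+pL.
\]
\item[(c)] $\sum_{k\in I}(\ell^\star_{k,h})^2\le2\sum_{k\in I}\mathsf v_h(\pi_k)+2L$ and
$\Gap_I(\Qs)\le2\sum_{k\in I}(\Vs-V_1^{\pi_k})+2HL$.
\item[(d)] $\big|\sum_{k\in I}(z_k-\Delta(g^k))\big|
\le\frac12\sum_{k\in I}(\Vs-V_1^{\pi_k})+\epsilon|I|/8+4\kappa L$.
\item[(e)] In each of the first $K$ epochs, $\sum_tM_t\le3TL$. Moreover,
$\sum_{t\in\mathcal T}m_t\ind\{M_t\ge m_t\}\ge T/2$.
\end{enumerate}
\end{lem}

\begin{proof}
The choice of $L$ gives $L\ge20$ and $4LHK^2e^{-L/2}\le\delta/64$. Each of the eight union
bounds below therefore fails with probability at most $\delta/32$.

(a) Given the history up to $a_{k,h}$, the weight $\psi_{k,h}$ is determined and
$\ell^\star_{k,h}$ has mean zero. For \eqref{T1}, apply Lemma~\ref{lem:exp} with $x=L/2$
and take a union bound over $(I,J,w)$. For \eqref{T2}, use $x=H\Gamma+L/2$ and take a
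union bound over $I$, the two weights, and the at most $e^{H\Gamma}$ tuples of cover
elements. Replacing $f'$ by its cover tuple changes each term by at most $2/(HK)$, and so
changes the sum by at most $2\le L/2$.

(b) Apply Lemma~\ref{lem:exp} across episodes to $Z_k=-w_jD_{k,h}(f)$ for $k\in I_j$, with
$x=2\Gamma+pL/2$. The conditional mean of $Z_k$ is $-w_j\cE_h(f,g^k)$. Only
$(f_h,f_{h+1})$ is involved, so for each $p$ there are at most $He^{2\Gamma}(2LK^2)^p$
choices after covering. The covering error is again at most $2$. Sum the failure
probabilities over $p$.

(c) Use $\chi(z)\ge z/2$ on $[0,1/2]$. Apply Lemma~\ref{lem:exp} with $x=L/2$ to
$Z_k=(\ell^\star_{k,h})^2/2$ and to $Z_k=\Gap_{\{k\}}(\Qs)/(2H)$.

(d) The variable $Y_k=z_k-\Delta(g^k)=V_1^{\pi_k}-\ret_k$ has conditional mean zero and
$|Y_k|\le1$. Thus $\E e^{\tau Y_k}\le e^{\tau^2\mathrm{Var}(Y_k)}$ conditionally, for
$|\tau|\le1$. Take $\tau=\pm1/(8\kappa)$ and apply Markov's inequality at level $e^{L/2}$.
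This bounds $|\sum_{k\in I}Y_k|$ by
$\sum_{k\in I}\mathrm{Var}_{\pi_k}(\ret)/(8\kappa)+4\kappa L$. Now use
Lemma~\ref{lem:var} and $\sigma^2/\kappa\le\epsilon$.

(e) Since $\E M_t\le L$, Lemma~\ref{lem:exp} with $Z_t=M_t/(2H)$ and $x=L/2$ gives
$\sum_tM_t\le2TL+2HL\le3TL$. The variable $Y_t=m_t\ind\{M_t\ge m_t\}$ lies in $[0,H]$ and
has conditional mean one. Taking $Z_t=-Y_t/(2H)$ gives
$\sum_{t\in\mathcal T}Y_t\ge\frac23(T-HL)\ge T/2$.
\end{proof}

From now on we work on this event. The sets of passing functions are nested and contain
$\Qs$. Hence $V_1^{g_t}$ is nonincreasing in $t$ and is at least $\Vs$. In particular,
$\Vs-V_1^{\pi_k}\le\Delta(g^k)$.

\begin{lem}\label{lem:energy}
Let $I$ be an interval inside a round $j$ with $g_j$ poor, and let $t>j$. For a universal
constant $C_1$ that does not depend on $A$,
\[
\sum_{k\in I}\sum_hD_{k,h}(g_t)^2\le C_1\big(|I|\Delta(g_j)+H\beta+\kappa L\big).
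\]
\end{lem}
\begin{proof}
Write $f=g_t$, $n=|I|$ and $\Delta=\Delta(g_j)$. Let $\Sigma$ be the sum to be bounded, and
let $\Sigma^\star=\sum_{k\in I}\sum_h(\ell^\star_{k,h})^2$. By (c) and \eqref{eq:totvar},
\[
\Sigma^\star\le4\kappa n\Delta+2HL,\qquad\Gap_I(\Qs)\le2n\Delta+2HL.
\]
Choose $w\in\cW\cap[1/(512\kappa),1/(256\kappa)]$. Apply \eqref{T1} with $J=[H]$ to $\Qs$
with weight $w$, and to $f$ with weight $-w$. This gives
\[
\sum\ell^\star-\sum\ell(f)\le w(3\Sigma^\star+2\Sigma)+2L/w.
\]
Also $V_1^f-\Vs\le V_1^{g_j}-\Vs\le\Delta$. Subtracting \eqref{eq:tele} for $\Qs$ from
\eqref{eq:tele} for $f$ therefore yields
\[
\Gap_I(f)\le\Gap_I(\Qs)+n\Delta+w(3\Sigma^\star+2\Sigma)+2L/w.
\]
Substitute this into Proposition~\ref{prop:close} with $f'=\Qs$. The coefficient of
$\Sigma$ on the right is $128w\le1/2$, and rearranging proves the claim.
\end{proof}

\subsection{The Critical Epoch}

\begin{lem}\label{lem:critical}
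Not every round of the critical epoch reaches its budget.
\end{lem}
\begin{proof}
Suppose they all do. Since $z_k\le1$, we then have $\kappa\le\rho\le b_\star\le K$.

\emph{Step 1: Lengths of rounds.} Let round $t\in\mathcal T$ have $N_t$ episodes. By (d),
$b_\star M_t\le\frac32N_t\Delta(g_t)+N_t\epsilon/8+4\kappa L$. Since
$4\kappa L\le b_\star/2$,
\begin{equation}\label{eq:length}
N_t\max\{\Delta(g_t),\epsilon\}\ge b_\star M_t/4.
\end{equation}
In particular, at most $4\epsilon K/b_\star\le dH$ rounds of $\mathcal T$ use a function
that is not poor.

Call $t\in\mathcal T$ \emph{useful of size $m$} if $g_t$ is poor and $M_t\ge m_t=m$. For
such a round, \eqref{eq:length} and Lemma~\ref{lem:layers} give
$N_t\ge2\rho/\alpha_t\ge n_t:=\lceil\rho/\alpha_t\rceil$. Let $I_t$ consist of its first
$n_t$ episodes. By Lemma~\ref{lem:layers} and (c), for every $h\in S_t$,
\begin{equation}\label{eq:useful}
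n_t\Delta(g_t)\le16Lm\rho,\qquad n_t\cE_h(g_t,g_t)\ge\rho,\qquad
\sum_{k\in I_t}(\ell^\star_{k,h})^2\le66\kappa\rho.
\end{equation}

We claim that at most $2dLH/m$ rounds are useful of size $m$. There are at most $L$
possible sizes, so the claim implies
\[
\sum_{t\in\mathcal T}m_t\ind\{M_t\ge m_t\}\le2dHL^2+dH<T/2.
\]
This contradicts (e). It remains to prove the claim. Suppose it fails for some $m$, and let
$\mathcal U$ consist of the first $\lfloor2dLH/m\rfloor+1$ useful rounds of size $m$.

\emph{Step 2: Few steps are hidden.} Put $\theta=\rho^2/(300\beta)$, so that
$32\beta\le\theta\le K^2$. For $j<t$ in $\mathcal U$, say that $j$ \emph{hides step $h$
from $t$} if $\sum_{k\in I_j}D_{k,h}(g_t)^2>\theta$. By Lemma~\ref{lem:energy} and
\eqref{eq:useful}, the number of steps that $j$ hides from $t$ is at most
\[
\frac{C_1(17Lm\rho+H\beta)}{\theta}
=300C_1\Big(\frac{17Lm\beta}{\rho}+\frac{H\beta^2}{\rho^2}\Big)
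\le\frac m{8GL}+\frac12.
\]
Here we used $\rho\ge A\beta GL^2$ and $G^2\ge H$.

If $m<4GL$, this bound is less than one, so nothing is hidden. Otherwise $G<m\le H$, which
forces $G^2=dH$, and the bound is at most $m/(4GL)$. The at most $2dLH/m$ predecessors of
$t$ then hide at most $dH/(2G)=G/2\le m/2$ steps in total.

For each $h$, list the rounds $t\in\mathcal U$ such that $h\in S_t$ and no predecessor
hides $h$ from $t$. Every $t\in\mathcal U$ appears on at least $m/2$ lists. Since
$|\mathcal U|m/2>dLH$, some list has more than $dL$ entries. Fix this $h$ and keep the
first $dL+1$ entries.

\emph{Step 3: No list is this long.} Fix an entry $t$ and write $f=g_t$. Let $j$ range over
the at most $dL$ earlier entries, and put
\[
\mu_j=n_j\cE_h(f,g_j),\qquad Y_j=\sum_{k\in I_j}D_{k,h}(f),\qquad a_j=\mu_j-Y_j.
\]
We know that $\sum_{k\in I_j}D_{k,h}(f)^2\le\theta$.

We first bound $Y_j$. Let $Q=2\theta+198\kappa\rho$. Applying \eqref{T1} with $J=\{h\}$ to
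both $f$ and $\Qs$, and using \eqref{eq:useful}, gives $|Y_j|\le wQ+2L/w$ for every positive
$w\in\cW$. Since $16L\le Q\le200K^2$, some such $w$ lies between $\frac12\sqrt{L/Q}$ and
$\sqrt{L/Q}$. Thus $Y_j^2\le25LQ$.

We next bound $a_j$. By (b), $\sum_j(w_ja_j-w_j^2\theta)\le2\beta$ for any weights in $\cW$
and any subset of the indices. A single index with weight $\pm1/4$ gives
$|a_j|\le\theta/4+8\beta\le\theta/2$. For each $j$ with $|a_j|\ge1$, we can therefore choose
$w_j\in\cW$ with the sign of $a_j$ and with $|a_j|/(4\theta)\le|w_j|\le|a_j|/(2\theta)$.
Then $w_ja_j-w_j^2\theta\ge a_j^2/(8\theta)$. It follows that
$\sum_ja_j^2\le16\beta\theta+dL$.

Combining the two bounds,
\[
\sum_j\mu_j^2\le2(16\beta\theta+dL)+50dL^2Q
\le134\beta\theta+10^4dL^2\kappa\rho\le\rho^2.
\]
Consider the matrix $\mathsf A_{jt}=n_j\cE_h(g_t,g_j)/\rho$, indexed by the $dL+1$ entries.
It has rank at most $d$, and there are at most $K$ rounds. By the last display and
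\eqref{eq:useful}, it meets the remaining hypotheses of Lemma~\ref{lem:det}. That lemma
gives $dL+1\le dL$, a contradiction. This proves the claim.
\end{proof}

\subsection{Regret Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:critical}, every round that is started has $b_t\le b_\star$. In each
round, finished or not, $\sum z_k\le b_tM_t+1\le2b_tM_t$. Summing over epochs with (e) gives
$\sum_{k\le K}z_k\le12b_\star TL$. Part (d) with $I=[K]$ now yields
\[
\cR_K\le\sum_{k\le K}\Delta(g^k)\le24b_\star TL+\epsilon K/4+8\kappa L
\lesssim dHL^4\rho_0.
\]
The right side is of order
$L^4\big(d^2HL^2(1+\sigma^2/\epsilon)+dH\beta GL^2+\epsilon K\big)$. Substituting the
values of $\epsilon$ and $\beta$ completes the proof.
\end{proof}

\section{Lower Bound}\label{app:lower}

The learner must find the one rewarding lane among about $dH$ lanes. A lane can be checked
only after half of its roughly $G$ keys are found, and finding a key takes about $\Gamma$
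episodes' worth of information. Side observations make the Bellman errors low rank while
revealing very little. Notation introduced here is local to this appendix.

\subsection{Construction}

\paragraph{Lanes and cells.}
Let $b=\lfloor d/3\rfloor$, $H'=\lfloor(H-1)/3\rfloor$ and
$m=\lfloor\frac12\min\{H',\sqrt{bH'}\}\rfloor\asymp G$. Let $p$ be the largest prime not
exceeding $b\lfloor H'/m\rfloor$. By Bertrand's postulate, $p\ge bH'/(4m)\ge m$. Thus
$N:=mp$ lies in $[bH'/4,bH']$, and $N\asymp dH$.

A \emph{cell} is an element of $[m]\times\mathbb F_p$. The $N$ \emph{lanes} are indexed by
$(\alpha,\alpha')\in[m]\times\mathbb F_p$, and this lane passes through the cells
$(t,\alpha t+\alpha')$ for $t\in[m]$. Each cell lies on $m$ lanes. Two distinct lanes share
at most one cell.

Split steps $2,\dots,2H'+1$ into $H'$ consecutive pairs, each a \emph{guess step} followed
by an \emph{exit step}. Assign at most $b$ cells to each pair, with all cells $(t,\cdot)$
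strictly before all cells $(t+1,\cdot)$. Give each lane one of the next $H'$ steps as its
\emph{final step}, with at most $b$ lanes per step.

\paragraph{Hidden parameters.}
Let $R=\lceil(d\Gamma H)^3\rceil$, $\iota=\log R$, $Z=\lceil e^{\Gamma/2}\rceil$ and
$q=2\iota/m$. The hypothesis on $H$ ensures $q\le1/4$. A \emph{label} is a triple
$\omega=(i,x,z)$, where $i$ is a lane, $x\in[R]$ is a \emph{key}, and $z\in[Z]$. An
instance consists of a lane $i^\star$, a password $y\in[R]$, and a \emph{true label}
$\omega_{i,t}=(i,x_{i,t},z_{i,t})$ for each lane $i$ and each $t\in[m]$.

\paragraph{Dynamics.}
At step 1 the learner picks a lane $j$. With probability $1-v$ the episode ends, meaning
that it moves to an absorbing state with no reward. Otherwise the episode is
\emph{active}, and the learner moves along $j$, initially \emph{alive}. The state records
the lane and whether the learner is alive. A dead learner keeps moving along the lane.
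Steps not described below have no effect.

At the guess step of the $t$-th cell $c$ of lane $j$, the learner plays $a\in[R]$. If it is
alive and $a\ne x_{j,t}$, it dies with probability $q$. The next state also displays
conditionally independent bits $\xi_\omega$, one for each label $\omega=(i,x,z)$ whose lane
passes through $c$. To specify them, put $\varrho=(a-x)^2/R^2$ and
\[
\eta(\omega,a)=\ind\{\omega\ne\omega_{i,t}\}\cdot
\begin{cases}q(1-\varrho)&\text{if }a\ne x_{j,t},\\-q\varrho/2&\text{if }a=x_{j,t}.\end{cases}
\]
\begin{itemize}
\item Suppose $i\ne j$. Then $\xi_\omega$ has mean $\frac12-\eta(\omega,a)$ if the learner
arrived at $c$ alive, and mean $\frac12$ otherwise.
\item Suppose $i=j$. Then $\xi_\omega=0$ unless the learner has just died. In that case
$\xi_\omega$ has mean $1-\varrho/2$ if $\omega=\omega_{j,t}$, and mean $\varrho/2$
otherwise.
\end{itemize}

At the following exit step, the learner either continues or ends the episode by naming a
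password. Naming $y$ pays $\xi_{\omega_{i^\star,t}}$ if $c$ lies on $i^\star$. Every other
exit pays zero. The final step of lane $j$ ends the episode and pays
$\ind\{j=i^\star\text{ and the learner is alive}\}$. The total reward is thus in $\{0,1\}$.

\paragraph{The class.}
A function $f\in\cF$ is indexed by a lane $i$, labels $\omega_t=(i,x_t,z_t)$ for $t\in[m]$,
and a password $y'$. Define its \emph{running value} as follows. On lane $i$ it is
$\ind\{\text{alive}\}$. On another lane it is $\frac12$ up to and including the guess step
of a cell shared with $i$. It is zero after that step, on lanes that share no cell with
$i$, and in the absorbing state.

Every action has the running value, with three exceptions.
\begin{itemize}
\item At step 1, choosing a lane has value $v$ times that lane's initial running value.
\item When alive at the $t$-th guess step of lane $i$, action $a$ has value
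$1-q(a-x_t)^2/(2R^2)$.
\item An exit has value $\xi_{\omega_t}$ if it names $y'$ at the $t$-th cell of lane $i$,
whichever lane the learner is on. All other exits have value zero.
\end{itemize}
Ties at exit steps are broken in favor of continuing.

\begin{lem}
Every instance forms a $(d,\Gamma)$-problem with $\cF$, and $\Vs=v$.
\end{lem}
\begin{proof}
Each $f_h$ depends only on $i$, $y'$ and one label. So $|\cF_h|\le NR^2Z\le e^\Gamma$ when
$C$ is large.

We compute the conditional mean of $\ell_h(f)$. At step 1, at idle steps and on continuing,
it is zero. At a guess step it is zero unless the learner is alive and the cell lies on
lane $i$. In that case it equals $\eta(\omega_t,a)$. For $j\ne i$ this is immediate. For
$j=i$, the prediction is $1-q\varrho/2$, and the mean of the next value is
\[
\begin{cases}
1&\text{if }a=x_{j,t},\\
1-q\varrho/2&\text{if }a\ne x_{j,t}\text{ and }\omega_t=\omega_{j,t},\\
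1-q+q\varrho/2&\text{if }a\ne x_{j,t}\text{ and }\omega_t\ne\omega_{j,t}.
\end{cases}
\]
The difference is $\eta(\omega_t,a)$ in each case. At the final step of lane $j$, the
residual is $\ind\{\text{alive}\}(\ind\{i=j\}-\ind\{i^\star=j\})$.

For the function indexed by $i^\star$, its true labels and $y$, all these errors vanish and
all exits are valued correctly. This function solves the Bellman optimality equations, so
it is $\Qs$. Its initial value is $v$.

A greedy policy $\pi_g$ picks its own lane and, while alive, plays its own keys. If it dies,
its key was wrong. Its own label is then not the true one and has $\varrho=0$, so its own
bit is zero. Hence $\pi_g$ never exits, and $\cE_h(f,g)$ vanishes except at guess steps and
final steps.

Fix $g$ and view $\cE_h(f,g)$ as a function of $f$. At a guess step it is a linear
combination of the functions
\[
\ind\{c\text{ lies on }i\}\,\ind\{\omega_t\ne\omega_{i,t}\}\,x_t^{\,l},
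\qquad l\in\{0,1,2\},
\]
where $c$ ranges over the at most $b$ cells of that step. So the rank is at most $3b\le d$.
At a final step the rank is at most $b$.
\end{proof}

\subsection{Information Bound}

\begin{lem}\label{lem:info}
Draw all hidden parameters independently and uniformly. For any learner, the probability of
receiving any reward in $n\le K_0:=\lfloor\Gamma Nm/(1000\iota^2)\rfloor$ active episodes
is at most $1/2$.
\end{lem}
\begin{proof}
Run the learner with all rewards replaced by zero. This run agrees with the real one until
the first reward, and it is independent of $(i^\star,y)$. All probabilities below refer to
it. The probability of a reward in the real run is at most $n/R$ plus the expected fraction
of lanes that are finished alive.

Call a pair $(i,t)$ \emph{opened} if the learner, while alive on lane $i$, ever plays
$x_{i,t}$ at its $t$-th cell. An episode survives $m/2$ wrong keys with probability at most
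$(1-q)^{m/2}\le1/R$. Unless this happens, every lane finished alive has at least half its
pairs opened. Therefore
\begin{equation}\label{eq:reward}
\Pr[\text{reward}]\le\frac{2n}R+\frac2{Nm}\sum_{i,t}\Pr[(i,t)\text{ is opened}].
\end{equation}

Give each pair $(i,t)$, with cell $c$, a clock. The clock advances by $6q^2$ at each visit
to $c$ on another lane, and by $3\iota$ at each death at $c$ on lane $i$. One episode
advances all clocks by at most $6m^2q^2+3\iota\le27\iota^2$ in total. Hence at most
$108n\iota^2/\Gamma$ clocks ever exceed $\Gamma/4$.

Fix $(i,t)$ and condition on the true labels of all other pairs. Let $P_{x,z}$ be the law of
the run when $\omega_{i,t}=(i,x,z)$. Let $P_0$ be its law when every key and every label of
this pair is treated as wrong. Fix $x$, and stop the run at the earlier of two times: when
the living learner plays $x$ at this pair, before seeing the outcome; or when the clock
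exceeds $\Gamma/4$, before that step's bits are displayed.

Up to this time, $P_{x,z}$ and $P_0$ differ only in the law of the bit $\xi_{(i,x,z)}$. Let
$W_z$ be the likelihood ratio of the stopped run. Under $P_0$, a visit on another lane
contributes a factor with conditional second moment at most
$1+q^2/(\frac14-q^2)\le e^{6q^2}$. A death on lane $i$ has $a\ne x$, so $\varrho\ge R^{-2}$.
It contributes a factor with conditional second moment at most $2R^2\le e^{3\iota}$. Thus
$\E_0[W_z^2]\le e^{\Gamma/4}$.

The bits are conditionally independent, so $\E_0[W_zW_{z'}]=1$ for $z\ne z'$. The usual
second-moment bound for mixtures follows:
\[
\E_0\Big[\Big(\frac1Z\sum_zW_z-1\Big)^2\Big]\le\frac{e^{\Gamma/4}}Z\le e^{-\Gamma/4}.
\]
So the stopped laws $\frac1Z\sum_zP_{x,z}$ and $P_0$ are within $e^{-\Gamma/8}$ in total
variation. The unstopped law $P_0$ does not depend on $x$, and under it at most $n$ keys are
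played at this pair. Averaging over $x$,
\[
\Pr[(i,t)\text{ is opened}]\le\frac nR+e^{-\Gamma/8}
+\Pr[\text{its clock exceeds }\Gamma/4].
\]
Substituting into \eqref{eq:reward} bounds the probability of a reward by
\[
\frac{4n}R+2e^{-\Gamma/8}+\frac{216n\iota^2}{\Gamma Nm}.
\]
Since $K_0\le d\Gamma H^2$, this is at most $1/2$ when $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The number $X$ of active episodes is binomial with parameters $(K,v)$. The expected regret
equals $\E[X]$ minus the expected total reward. Condition on which episodes are active, and
apply Lemma~\ref{lem:info} to the first $\min\{X,K_0\}$ of them. Averaged over instances,
the expected regret is at least
\[
\tfrac12\E\min\{X,K_0\}\ge\tfrac12K_0\,\E\big[1-(1-1/K_0)^X\big]
\ge\tfrac12K_0\big(1-e^{-vK/K_0}\big)\ge\tfrac14\min\{vK,K_0\}.
\]
Finally, $K_0\ge1$ and $K_0\asymp d\Gamma HG/\log^2(d\Gamma H)$.
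\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound follows from Theorem~\ref{thm:main} with $\delta=1/(2K)$, and from
$\cR_K\le vK$. For the lower bound, Theorem~\ref{thm:lower} suffices when
$vK\lesssim d^2H$, because then $d\sqrt{HvK}\lesssim d\Gamma HG$.

For larger $vK$ we also use the following result of \cite[Theorem~5.6 and the accompanying
remark on linear MDPs]{zhou}. For $d$ and $H$ above a universal constant and
$n\gtrsim d^2H$, there is a family of $d$-dimensional linear MDPs, with common features and
common per-step rewards in $[0,1]$, on which every learner has worst-case expected regret
$\Omega(d\sqrt{H^3n})$ over $n$ episodes.

Take this family with horizon $H-1$ and $n=\lfloor vK/2\rfloor$, and divide its rewards by
$H$. Prepend a step that ends the episode with probability $1-v$. Use constant functions at
that step, and afterwards the class of Corollary~\ref{cor:lin}, extended by zero to the
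absorbing state. These are $(d,\Gamma)$-problems with $\Vs\le v$. With probability at least
$1/2$, at least $n$ episodes get past the first step. Conditional on this event, the first
$n$ such episodes are those of a randomized learner for the original family. The expected
regret is therefore $\Omega(d\sqrt{HvK})$ on some instance.
\end{proof}

\end{document}
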